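# A Short Proof of the Regret Guarantee for Fair Multi-Sided Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liang, Golrezaei and Bouneffouf introduced FORM, an algorithm that learns to recommend $N$ items to $M$ types of users under fairness constraints it cannot observe. Their main theorem bounds its revenue regret and fairness regret over $T$ rounds by $\mathcal O(MN^{1/3}T^{-1/3})$, with logarithmic factors left implicit. We give a short proof for the same algorithm with the same parameters. It uses one exponential-moment calculation and one perturbation argument, and quotes no concentration inequality. We also show that the logarithmic factor can be removed from the revenue bound and cannot be removed from the fairness bound.

## 1. Introduction

A recommendation platform must earn revenue while giving its items exposure and its users relevant suggestions. Chen et al. (2024) model this task as a linear program that maximizes revenue subject to one fairness constraint for each item and each user type. The constraints depend on unknown user behavior, so the platform cannot check whether it has met them. Their algorithm, FORM, estimates the program, loosens its constraints, and mixes the solution with uniform exploration.

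The analysis of FORM is longer than this description suggests. Its probabilistic part combines a martingale Bernstein inequality, the Azuma–Hoeffding inequality, an $\ell_1$ bound for empirical distributions, and a union bound over the possible arrival counts of each type. Its deterministic part derives four separate feasibility statements and then decomposes the revenue.

We ask two questions: (1) *How much of this machinery does the guarantee need?* and (2) *Which logarithmic factors does the guarantee contain?* We contribute the following.

1. **One calculation for all estimates.** Each estimate in FORM is a ratio $\sum_s A_sW_s/\sum_s A_s$. If it exceeds its target $\mu$ by more than $a$, then $\sum_s A_s(W_s-\mu-a)\ge0$. This sum has a fixed number of terms and negative drift, so the inequality $e^u\le1+u+u^2$ controls it (Lemma 2). The arrival counts never need to be bounded. This step replaces all three concentration inequalities and the union bound over counts.

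2. **One perturbation argument for all stakeholders.** A single error bound covers the revenue and all fairness constraints (Lemma 1(i)). With Lemma 2, it gives the full guarantee with explicit constants.

3. **The logarithmic factors.** An optional exchange argument (Lemma 1(ii)) removes both the logarithm and the factor $M$ from the revenue bound. A two-item example shows that the factor $\log^{5/2}T$ in the fairness bound is necessary for FORM (Proposition 1).

### 1.1. Related Works

**Fair multi-sided recommendation.** The model, the algorithm and the theorem are due to Chen et al. (2024), whose proof is the only earlier one we know. We keep their outer plan: show that the estimates are accurate, deduce that the benchmark is feasible for the relaxed program, and sum over rounds.

**Learning under uncertain constraints.** Enlarging an estimated feasible region so that it contains the true optimum is a standard form of optimism (Agrawal and Devanur 2014). Gangrade et al. (2024) show, by a dual analysis of a different algorithm, that optimistic play over a polytope can earn at least the optimal reward in most rounds. Lemma 1(ii) is a statement of this kind, proved here by a feasible-direction argument. The rate $T^{-1/3}$ for uniform exploration with inverse probability weights is familiar from Langford and Zhang (2007).

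**Ratios and exponential moments.** Clearing the denominator of a ratio estimator is a classical device (Fieller 1954). Bounding exponential moments of importance-weighted sums by a quadratic expansion is standard in bandit theory (Auer et al. 2002, Beygelzimer et al. 2011). Lemma 2 combines these two ideas.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $(v)^+=\max\{v,0\}$, and let $\Delta_n$ be the probability simplex on $[n]$. The norm $\|\cdot\|_\infty$ is the largest absolute entry. The set $\mathcal X=\Delta_N^M$ consists of the $N\times M$ matrices whose columns lie in $\Delta_N$.

### 2.1. The Recommendation Problem

An instance is a triple $\theta=(p,y,r)$ with $p\in\Delta_M$, $y\in(0,1)^{N\times M}$ and $r\in(0,\infty)^N$. In round $t$, the platform uses the history to choose $x_t\in\mathcal X$. A user of type $J_t\sim p$ arrives independently of the history and is shown an item $I_t$ drawn from column $J_t$ of $x_t$. The user buys it ($z_t=1$) with probability $y_{I_t,J_t}$. The expected revenue of $x$ is
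$$\mathrm{rev}(x,\theta)=\sum_{i,j}r_ip_jy_{ij}x_{ij}.$$
We put $\bar r=\max_i r_i$ and $p_{\min}=\min_jp_j$.

### 2.2. Fairness Constraints

The platform specifies item and user outcome matrices $L(\theta),U(\theta)\in\mathbb R^{N\times M}$ and fairness levels $\delta^{\mathtt I},\delta^{\mathtt U}\in[0,1]$. It also specifies an item-fair solution $f(\theta)\in\mathcal X$, which maximizes a social welfare function of its choice. The user-fair solution shows each type its best item. The *slacks* of item $i$ and user type $j$ are therefore
$$g_i(x,\theta)=\sum_jL_{ij}(\theta)\big(x_{ij}-\delta^{\mathtt I}f_{ij}(\theta)\big),\qquad g_{N+j}(x,\theta)=\sum_iU_{ij}(\theta)x_{ij}-\delta^{\mathtt U}\max_iU_{ij}(\theta).$$
Both are affine in $x$. For $\eta\ge0$, Problem FAIR$(\theta,\eta)$ is
$$\max_{x\in\mathcal X}\ \mathrm{rev}(x,\theta)\quad\text{s.t.}\quad g_k(x,\theta)\ge-\eta\quad\forall k\in[N+M].$$
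The benchmark $x^\star$ is an optimal solution of FAIR$(\theta,0)$. We omit the argument $\theta$ when it is the true instance.

## 3. The Algorithm FORM and Its Guarantee

### 3.1. Online Setting and Goals

The platform knows $r$ and the maps $L,U,f$, but not $p$ or $y$.

**Definition 1 (Revenue and fairness regrets).**
$$\mathcal R(T)=\frac1T\sum_{t=1}^T\big(\mathrm{rev}(x^\star)-\mathrm{rev}(x_t)\big),\qquad \mathcal R_F(T)=\max_{k\in[N+M]}\frac1T\sum_{t=1}^T\big(-g_k(x_t)\big)^+.$$

### 3.2. Algorithm Description

**Algorithm 1 (FORM; Chen et al. 2024).** Let $\ell=\log T$, and set
$$\epsilon_t=\min\{N^{-1},N^{-2/3}t^{-1/3}\},\qquad m_t=\max\big\{1,\ t/\ell-\sqrt{t\ell/2}\big\},$$
$$\Gamma_t=\max\Big\{\frac{2\ell}{\sqrt{\epsilon_tm_t}},\ 5\sqrt{\frac{\log(3T)}t}\Big\},\qquad\eta_t=M\ell\,\Gamma_t.$$
In each round $t\in[T]$:

1. **Estimate.** Form $\hat\theta_t=(\hat p_t,\hat y_t,r)$, where
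$$\hat p_{t,j}=\frac{\sum_{s<t}\mathbb I\{J_s=j\}}{t-1},\qquad \hat y_{t,ij}=\frac{\sum_{s<t}\mathbb I\{J_s=j,\,I_s=i,\,z_s=1\}/x_{s,ij}}{\sum_{s<t}\mathbb I\{J_s=j\}}.$$
2. **Relax.** Let $\hat x_t$ be an optimal solution of FAIR$(\hat\theta_t,\eta_t)$.
3. **Explore.** Recommend according to $x_{t,ij}=(1-N\epsilon_t)\hat x_{t,ij}+\epsilon_t$.

If a denominator vanishes, or the program is undefined or infeasible, we allow any $\hat x_t\in\mathcal X$. Our analysis thus covers every initialization and fallback rule.

### 3.3. Theoretical Analysis

**Assumption 1.** Problem FAIR$(\theta,0)$ is feasible and $p_{\min}>0$. There are $B,\zeta>0$ such that each map $F\in\{U,f,L\}$ satisfies $\|F(\tilde\theta)-F(\theta)\|_\infty\le B\|\tilde\theta-\theta\|_\infty$ for all instances $\tilde\theta$ with $\|\tilde\theta-\theta\|_\infty\le\zeta$.

These are the hypotheses of Chen et al., collected in one place. Their displayed assumption concerns $U$ and $f$. Their benchmark requires feasibility, their complete theorem requires $\log T>1/p_{\min}$, and their feasibility lemma uses the Lipschitz bound on $L$. That bound is automatic for the item outcomes they list, namely $p_j$, $p_jy_{ij}$, $r_ip_jy_{ij}$ and their combinations.

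**Theorem 1 (Performance of FORM).** *Under Assumption 1, for all sufficiently large $T$:*

- *the revenue regret satisfies* $\mathbb E[\mathcal R(T)]\le2\bar r\,N^{1/3}T^{-1/3}$;
- *the fairness regret satisfies* $\mathbb E[\mathcal R_F(T)]\le10\,MN^{1/3}T^{-1/3}\log^{5/2}T$.

Appendix A proves the theorem, together with a version that has an explicit threshold on $T$.

Chen et al. write both bounds as $\mathcal O(MN^{1/3}T^{-1/3})$. Their fairness bound contains the time average of $2\eta_t$, which has order $MN^{1/3}T^{-1/3}\log^{5/2}T$. Their notation therefore suppresses the factor that we display. The next result, proved in Appendix B, shows that the fairness bound is false without this factor.

**Proposition 1.** *There is an instance with $M=1$ and $N=2$ that satisfies Assumption 1 and on which FORM has $\mathbb E[\mathcal R_F(T)]\ge\frac13T^{-1/3}\log^{5/2}T$ for all sufficiently large $T$.*

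## 4. Conclusion and Future Directions

The guarantee for FORM follows from one tail bound for ratios and one perturbation bound for the relaxed program. For large $T$, the leading term of the revenue bound comes from exploration, and that of the fairness bound comes from the relaxation. A natural next step is to adapt the argument to the assortment version of FORM, whose analysis Chen et al. leave open.

## References

Agrawal S, Devanur NR (2014). Bandits with concave rewards and convex knapsacks. *ACM Conference on Economics and Computation*. arXiv:1402.5758.

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Beygelzimer A, Langford J, Li L, Reyzin L, Schapire RE (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.

Chen Q, Liang JCN, Golrezaei N, Bouneffouf D (2024). Interpolating item and user fairness in multi-sided recommendations. *Advances in Neural Information Processing Systems* 37. arXiv:2306.10050.

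Fieller EC (1954). Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B* 16(2):175–185.

Gangrade A, Chen T, Saligrama V (2024). Safe linear bandits over unknown polytopes. *Conference on Learning Theory*. arXiv:2209.13694.

Langford J, Zhang T (2007). The epoch-greedy algorithm for contextual multi-armed bandits. *Advances in Neural Information Processing Systems* 20.

# Appendices

## A. Proof for Theorem 1

### A.1. Definitions and Lemmas

Decrease $\zeta$ so that $\zeta<\min_{i,j}\min\{y_{ij},1-y_{ij}\}$. Every estimate within distance $\zeta$ of $\theta$ is then a valid instance. Define
$$\rho_t=(N/t)^{1/3},\qquad K=\max\{(1+\|L\|_\infty)B,\ 2B,\ 2\bar r\},\qquad G=\max\{M\|L\|_\infty,\ 2\|U\|_\infty\}.$$
As $x$ ranges over $\mathcal X$, the revenue varies by at most $\bar r$ and each slack varies by at most $G$.

The first lemma is deterministic. Its part (ii) is needed only to sharpen the revenue bound.

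**Lemma 1 (Perturbation).** *Let $\hat\theta=(\hat p,\hat y,r)$ be an instance with $\|\hat\theta-\theta\|_\infty\le a\le\zeta$, and suppose that $D:=MKa\le\eta$. Then FAIR$(\hat\theta,\eta)$ is feasible, and each optimal solution $\hat x$ satisfies:*

*(i) $g_k(\hat x)\ge-2\eta$ for all $k$, and $\mathrm{rev}(\hat x)\ge\mathrm{rev}(x^\star)-2D$;*

*(ii) $\mathrm{rev}(\hat x)\ge\mathrm{rev}(x^\star)$ if $D\le c\min\{1,\eta\}$, where $c>0$ depends only on $\theta$ and $G$.*

The second lemma contains all the probability theory we need. We count an undefined estimate as having infinite error.

**Lemma 2 (Concentration).** *For $2\le t\le T$ and $0<a\le1$,*
$$\mathbb P\big(\|\hat\theta_t-\theta\|_\infty>a\big)\le4MN\exp\big(-p_{\min}\,t\epsilon_t\,a^2/16\big).$$

### A.2. Complete Statement and Proof of Theorem 1

**Theorem 2 (Complete statement of Theorem 1).** *Under Assumption 1, if $\ell\ge\max\{4,K,1/p_{\min}\}$, then*
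$$\mathbb E[\mathcal R(T)]\le(9MK+5\bar r/\zeta)\,\ell^{3/2}\rho_T,\qquad\mathbb E[\mathcal R_F(T)]\le(9M\ell+5G/\zeta)\,\ell^{3/2}\rho_T.\tag{1}$$
*Moreover, $\mathbb E[\mathcal R(T)]\le2\bar r\rho_T$ for all sufficiently large $T$.*

The fairness bound of Theorem 1 follows once $\ell\ge5G/\zeta$. If $\ell<\max\{4,K\}$, both regrets are trivially at most $\max\{\bar r,G\}\,e^{\max\{4,K\}/3}\rho_T$. The stated rates therefore hold whenever $\ell\ge1/p_{\min}$, which includes the whole range in the complete statement of Chen et al.

*Proof.* **(1) Most rounds are good.** Let $t_0=27N\ell^{9/2}/\zeta^3$. Call round $t$ *good* if $t>t_0$ and $\|\hat\theta_t-\theta\|_\infty\le\Gamma_t$.

For $t>t_0$ we have $t\ge\max\{N,2\ell^3\}$. Hence $N\epsilon_t=\rho_t$, $t\epsilon_t=\rho_t^{-2}$ and $t/(2\ell)\le m_t\le t/\ell$. Also, $5\sqrt{\log(3T)/t}\le5\sqrt{2\ell}\,\rho_t\le2\ell^{3/2}\rho_t$. It follows that
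$$2\ell^{3/2}\rho_t\le\Gamma_t\le3\ell^{3/2}\rho_t\le\zeta.\tag{2}$$
By Lemma 2 with $a=\Gamma_t$, such a round fails to be good with probability at most $4MNe^{-p_{\min}\ell^3/4}\le4MN/T$.

Let $\beta\in[0,1]$ be the expected fraction of rounds that are not good. Since $M\le1/p_{\min}\le\ell$, we have $4MN\le t_0$, and so
$$\beta\le2t_0/T\qquad\text{and}\qquad\beta\le\beta^{1/3}\le4\ell^{3/2}\rho_T/\zeta.\tag{3}$$

**(2) Bounding both regrets.** In a good round, Lemma 1 applies with $a=\Gamma_t$ and $\eta=\eta_t$, because $K\le\ell$. The matrix $x_t$ mixes $\hat x_t$ with the uniform recommendation, which gets weight $\rho_t$. Thus, for every $k$,
$$\mathrm{rev}(x^\star)-\mathrm{rev}(x_t)\le2MK\Gamma_t+\bar r\rho_t,\qquad\big(-g_k(x_t)\big)^+\le2M\ell\,\Gamma_t+G\rho_t.\tag{4}$$
In any other round, the left-hand sides are at most $\bar r$ and $G$. None of these bounds depends on $k$. Using (2) and $\frac1T\sum_{t\le T}\rho_t\le\frac32\rho_T$, we obtain
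$$\mathbb E[\mathcal R(T)]\le9MK\ell^{3/2}\rho_T+\bar r\big(\tfrac32\rho_T+\beta\big),\qquad\mathbb E[\mathcal R_F(T)]\le9M\ell^{5/2}\rho_T+G\big(\tfrac32\rho_T+\beta\big).$$
Together with (3), this proves (1).

**(3) Sharpening the revenue bound.** Decrease $\zeta$ so that $MK\zeta\le c$, and take $\ell\ge K/c$. Lemma 1(ii) then applies in every good round and removes the term $2MK\Gamma_t$ from (4). Hence $\mathbb E[\mathcal R(T)]\le\bar r(\frac32\rho_T+2t_0/T)$, which is at most $2\bar r\rho_T$ for large $T$. $\blacksquare$

### A.3. Proof of Lemma 1

A hat on a function denotes its evaluation at $\hat\theta$. Fix $x\in\mathcal X$. For an item $i$,
$$|\hat g_i(x)-g_i(x)|=\Big|\sum_j(\hat L_{ij}-L_{ij})(x_{ij}-\delta^{\mathtt I}\hat f_{ij})-\delta^{\mathtt I}\sum_jL_{ij}(\hat f_{ij}-f_{ij})\Big|\le M(1+\|L\|_\infty)Ba.$$
Each of the two terms in a user's slack changes by at most $Ba$. The revenue changes by at most $2M\bar ra$, since $|\hat p_j\hat y_{ij}-p_jy_{ij}|\le2a$. So the revenue and all slacks are estimated to within $D$ on $\mathcal X$.

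**Proof for (i).** We have $\hat g_k(x^\star)\ge-D\ge-\eta$, so $x^\star$ is feasible for FAIR$(\hat\theta,\eta)$. Optimality of $\hat x$ gives $\widehat{\mathrm{rev}}(\hat x)\ge\widehat{\mathrm{rev}}(x^\star)$, and hence $\mathrm{rev}(\hat x)\ge\mathrm{rev}(x^\star)-2D$. Feasibility of $\hat x$ gives $g_k(\hat x)\ge-\eta-D\ge-2\eta$.

**Proof for (ii).** Let $\gamma$ be the smallest positive number of the form $p_j(r_{i'}y_{i'j}-r_iy_{ij})$, with $\gamma=1$ if there is none. Set $c=\gamma/(4+4G+3\gamma)$ and $\kappa=4D/\gamma\le1$.

Suppose that $\mathrm{rev}(\hat x)<\mathrm{rev}(x^\star)$. Then $\hat x$ does not maximize revenue over $\mathcal X$, so there are $i,i',j$ with $\hat x_{ij}>0$ and $p_j(r_{i'}y_{i'j}-r_iy_{ij})\ge\gamma$. Obtain $v$ from $x^\star$ by subtracting $\kappa$ from entry $(i,j)$ and adding $\kappa$ to entry $(i',j)$.

The matrix $v-x^\star$ is $\kappa$ times a difference of two points of $\mathcal X$. Since all our functions are affine, $g_k(v)\ge-\kappa G$, and each estimation error at $v$ is at most $(1+2\kappa)D\le3D$. Therefore
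$$\hat g_k(v)\ge-\kappa G-3D\ge-\eta,\qquad\widehat{\mathrm{rev}}(v)\ge\mathrm{rev}(x^\star)+\kappa\gamma-3D>\mathrm{rev}(\hat x)+D\ge\widehat{\mathrm{rev}}(\hat x).$$
The columns of $v$ sum to one, and only $v_{ij}$ can be negative. As $\hat x_{ij}>0$, the point $(1-\alpha)\hat x+\alpha v$ lies in $\mathcal X$ for small $\alpha>0$. It is feasible for FAIR$(\hat\theta,\eta)$ and has larger estimated revenue than $\hat x$, a contradiction. $\blacksquare$

### A.4. Proof of Lemma 2

Each unknown coordinate $\mu$ of $\theta$ is estimated by a ratio $\hat\mu=\sum_{s<t}A_sW_s\big/\sum_{s<t}A_s$, as follows.

| $\mu$ | $A_s$ | $W_s$ | $q=\mathbb P(A_s=1)$ |
|---|---|---|---|
| $p_j$ | $1$ | $\mathbb I\{J_s=j\}$ | $1$ |
| $y_{ij}$ | $\mathbb I\{J_s=j\}$ | $\mathbb I\{I_s=i,z_s=1\}/x_{s,ij}$ | $p_j$ |

For a sign $\sigma\in\{-1,1\}$, put
$$Z_s=A_s\big(\sigma(W_s-\mu)-a\big).$$
If $|\hat\mu-\mu|>a$, clearing the denominator gives $\sum_{s<t}Z_s\ge0$ for one of the two signs. The same holds if the denominator vanishes, since the sum is then zero.

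Write $\epsilon=\epsilon_t$, and let $\mathbb E_s$ denote expectation given the history before round $s$. Since $x_{s,ij}\ge\epsilon_s\ge\epsilon$, we have $0\le W_s\le1/\epsilon$. Given that history and $A_s=1$, the variable $W_s$ has mean $\mu\le1$, and hence variance at most $1/\epsilon$. Thus
$$\mathbb E_s[Z_s]=-qa,\qquad\mathbb E_s[Z_s^2]\le q(1/\epsilon+a^2)\le2q/\epsilon,\qquad|Z_s|\le2/\epsilon.$$
Take $\lambda=\epsilon a/4$, so that $|\lambda Z_s|\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E_s\big[e^{\lambda Z_s}\big]\le1-\lambda qa+2\lambda^2q/\epsilon=1-q\epsilon a^2/8.$$
Markov's inequality and successive conditioning now give
$$\mathbb P\Big(\sum_{s<t}Z_s\ge0\Big)\le\mathbb E\Big[\prod_{s<t}e^{\lambda Z_s}\Big]\le\big(1-q\epsilon a^2/8\big)^{t-1}\le\exp\big(-p_{\min}\,t\epsilon\,a^2/16\big).$$
Summing over the $2M(N+1)\le4MN$ choices of coordinate and sign proves the lemma. $\blacksquare$

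## B. Proof of Proposition 1

Take $M=1$, $N=2$, $r=(1,1)$ and $y=(\frac34,\frac14)$. Use maxmin fairness for visibility, so that $L\equiv(1,1)$ and $f\equiv(\frac12,\frac12)$. Let $U(\theta)=y$, $\delta^{\mathtt I}=1$ and $\delta^{\mathtt U}=0$. Assumption 1 holds with $B=1$ and $\zeta=\frac15$.

Let $T$ be large, and consider a good round $t\ge T/2$. By (2), we have $\eta_t\le\frac12$ and $\rho_t\le\frac12$, and item 1 has the larger estimated revenue. The user constraint is vacuous, and the relaxed item constraints read $x_i\ge\frac12-\eta_t$. Hence $\hat x_t=(\frac12+\eta_t,\frac12-\eta_t)$, and (2) gives
$$-g_2(x_t)=(1-\rho_t)\eta_t\ge\eta_t/2\ge\ell^{5/2}\rho_T.$$
By (3), the expected fraction of rounds that are good and satisfy $t\ge T/2$ is at least $\frac12-\beta\ge\frac13$. Therefore
$$\mathbb E[\mathcal R_F(T)]\ge\tfrac13\ell^{5/2}\rho_T\ge\tfrac13T^{-1/3}\log^{5/2}T.\qquad\blacksquare$$
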